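# Group Recommendations: Rounding, Margins, and the Limits of the Random-Walk Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lev and Tennenholtz proposed six axioms as a characterization of the group random-walk recommendation system. We ask how much these axioms force, once two contradictory clauses of positive response are weakened. The central axiom, proportional inclusiveness, replaces an undecided member by the voters who influence it. We construct infinitely many systems that satisfy the axioms. One overturns the random walk at margins arbitrarily close to $1/3$, even on *informed* groups, whose members' walks reach a voter with probability one.

Provided the axiom may admit voters as fresh clones, the construction is optimal group by group. On an informed group with nonzero margin, the walk's recommendation is forced exactly when none of our systems overturns it. In particular, $1/3$ is sharp. If the axiom is also imposed on members influenced by other undecided members, the walk is forced on all informed groups. On general groups, no margin below $1$ suffices under either reading.

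## 1 Introduction

A trust-based recommendation system advises undecided agents using the opinions of those they trust. The axiomatic approach lists the properties such a system should have and asks which systems have them. A characterization is the most useful answer, since a designer who accepts its axioms has no further choice to make.

Lev and Tennenholtz [7] brought this approach to groups. Their Theorem 2 states that six axioms single out a group random walk. Its proof uses *proportional inclusiveness* to replace undecided members, one at a time, by those who influence them, and then takes a majority vote. However, replacing a member with $s$ outgoing edges creates $s$ copies of every other member. From $k$ undecided members we get at least $s(k-1)$, so for $s,k\ge2$ the process need not end.

The axiom has two readings. Its motivation and statement speak of influencing *voters*, while the proof in [7] also allows arbitrary group members as influencers. We call these the *voter form* and the *wide form*, and treat both. In either case positive response must first be weakened, since the printed axioms are contradictory (Proposition 1).

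The *margin* of a group is the average random-walk value of its members, a number in $[-1,1]$. A group is *informed* if every member's walk reaches a voter with probability one. Our results are as follows.

- **A lower bound.** Under the voter form, the axioms are satisfied by infinitely many systems $R^3,R^5,R^7,\dots$, defined by rounding twice. The system $R^K$ overturns the walk on informed groups at margins arbitrarily close to $1/K$ (Theorem 1).
- **Its optimality.** If any system satisfying these axioms departs from the walk on an informed group of nonzero margin, then some $R^K$ does so on the same group (Theorem 3). The walk is forced on all informed groups with margin $\rho\ne0$ and a fraction $\nu$ of nonvoters exactly when $3|\rho|\ge2\nu-1$ (Corollary 1).
- **The wide form.** Here the walk is forced on all informed groups (Theorem 4), although the reduction attempted in [7] is impossible. On general groups it can still be overturned at margins arbitrarily close to $1$ (Theorem 2).

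The forcing results use the convention that proportional inclusiveness may admit an outside voter as a fresh clone. The constructions are valid with or without it.

After setting out the model and axioms, we give the constructions, prove their optimality, and turn to the wide form.

## 2 Related Work

Andersen et al. [1] introduced the voting-network model and characterized the random walk for a single agent. The group model, the axioms and the characterization question all come from [7], the closest work to ours. Later axiomatic studies of random walks treat PageRank [10], fractional delegation [9] and power in liquid democracy [6]. They assign weights to nodes and do not use proportional inclusiveness. We know of no published counterexample to the uniqueness claim of [7], or completion of its proof.

Several ingredients are classical. The treatment of groups of voters is May's argument for majority rule [8]. Combining scores lexicographically is familiar from Young [11]. Our invariant uses integrality much as Chvátal's rounding of linear inequalities does [4]. Axiomatic analysis through local graph operations appears in Altman and Tennenholtz [2]. The optimality proof combines Kronecker's approximation theorem with Rademacher's theorem.

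## 3 Preliminaries and Model Definitions

**Definition 1.** A **voting network** is a finite directed multigraph without loops, in which each node is a $+$ voter, a $-$ voter or a nonvoter. An edge $(a,b)$ means that $b$ influences $a$. A **sink** is a nonvoter without outgoing edges. A **group** is a nonempty set of nodes. A **system** $R$ gives each group $C$ in each network a recommendation $R(C)$, ordered by $-<0<+$.

The walk from a node $a$ follows uniformly random outgoing edges and stops at a voter or a sink. Let $p_a$ and $q_a$ be the probabilities that it stops at a $+$ voter and at a $-$ voter. Both are rational. Put $r_a=p_a-q_a$, and write $\mathbb E_C$ for the average over the members of $C$.

**Definition 2.** The **margin** of $C$ is $\rho(C)=\mathbb E_C\,r_c$, and the **group random walk** is $\mathrm{RW}(C)=\operatorname{sgn}\rho(C)$. A group is **informed** if $p_c+q_c=1$ for all its members.

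This is the system computed in the proof of Theorem 2 in [7] and in the example following it. Definition 4 there instead prints $\operatorname{sgn}\sum_c\operatorname{sgn}r_c$, which Proposition 1 rules out.

## 4 The Axioms and their Interpretation

We keep the numbering of [7]. Its Axioms 4–6 belong to a separate impossibility result and are not used here.

### 4.1 The Basic Axioms

**Axiom 1 (Anonymity).** Isomorphisms preserve recommendations. Reversing all votes reverses them.

**Axiom 2 (Positive response).** Let $a\notin C$ be a $+$ voter with no edge from $C$ to $a$.

- (a) If $R(C)\ge0$, then $R(C\cup\{a\})=+$.
- (b) Adding an edge $(c,a)$ with $c\in C$ does not lower $R(C)$. It turns $0$ into $+$ if $c$ is a nonvoter with $p_c<1$.
- (c) If $C=\{c\}$, adding edges from $c$ to two isolated outside voters with opposite votes preserves $R(C)$.

In [7], clause (b) is strict for every member, and clause (c) applies to groups of every size.

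**Axiom 3 (Independence of irrelevant stuff).** Deleting a node unreachable from $C$, or an edge leaving a voter, preserves $R(C)$.

### 4.2 Influence Structure Axioms

**Axiom 7 (Trust propagation).** Let $u\ne v$ be nonvoters. Let $(v,w_1),\dots,(v,w_k)$ be all edges leaving $v$, with some $w_i\ne u$. Replacing $k$ copies of $(u,v)$ by $(u,w_1),\dots,(u,w_k)$, and discarding loops, preserves recommendations.

**Axiom 8 (Scale invariance).** Multiplying all outgoing edges of a nonvoter by the same positive integer preserves recommendations.

A *clone* of a voter is a new isolated voter with the same vote. A clone of a nonvoter is a new nonvoter with the same outgoing edges.

**Axiom 9 (Proportional inclusiveness).** Let $u\in C$ be a nonvoter with outgoing edges $(u,v_1),\dots,(u,v_s)$, listed with repetition, where $s\ge1$. In the **voter form**, every $v_i$ must be a voter. In the **wide form**, every $v_i$ must be a voter or a member of $C$. The following operation preserves the recommendation.

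1. Every node $w$ with an edge to $u$ replaces each such edge by $(w,v_1),\dots,(w,v_s)$, multiplies its other edges by $s$, and discards loops. Then $u$ is deleted.
2. Take $s$ disjoint copies of the resulting network and of $C\setminus\{u\}$.
3. For each $i$, admit to the group a clone of a copy of $v_i$. If $v_i\notin C$, a copy of $v_i$ not yet admitted may be used instead.

We have fixed the bookkeeping (loops, edges into $u$ from outsiders, and membership of clones) so that the operations preserve the walk, as the proof in [7] requires. Our one substantive addition is that outside voters may enter as clones; [7] uses clones only for insiders. We use this in Lemma 2 to separate outside voters shared by several members.

**Definition 3.** A system is **admissible** if it satisfies Axioms 1–3, 7, 8 and the voter form of Axiom 9, as stated above. It is **widely admissible** if it also satisfies the wide form.

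By Axioms 1, 2(a) and 3, a group consisting of voters is decided by majority: a tie receives $0$ by symmetry, and the surplus voters can be added one at a time.

**Proposition 1.** *Given Axioms 1, 2(a), 3 and the voter form of Axiom 9, neither of the stronger clauses 2(b), 2(c) of [7] can hold. Nor can the system be $\operatorname{sgn}\sum_c\operatorname{sgn}r_c$.*

*Proof.* Let $C_{a,b}$ consist of an isolated $-$ voter and a nonvoter with edges to $a$ outside $+$ voters and $b$ outside $-$ voters. Axiom 9, used without clones, turns it into a group of $a$ positive and $a+2b$ negative voters. Hence $R(C_{1,0})=R(C_{2,0})=0$ and $R(C_{2,1})=-$.

The stronger clause (b) requires $R(C_{2,0})=+$. The stronger clause (c) and the sum of signs each give $R(C_{2,1})=0$. ∎

## 5 Systems that Overturn the Random Walk

The operations of Axioms 3, 7 and 8 preserve the distribution of the stopping node of each member's walk. In Axiom 9, copies and clones inherit the values $p,q$ of their originals, because step 1 only skips visits to $u$. Since $r_u=\frac1s\sum_i r_{v_i}$, this operation also preserves the margin.

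Our systems consult a second invariant before consulting the margin.

**Lemma 1.** *Let $S(C)$ be an integer, defined for every network and group, such that:*

- *$S$ is preserved by isomorphisms and negated by reversing all votes;*
- *$S$ is preserved by the operations of Axioms 3, 7, 8 and a given form of Axiom 9;*
- *$S$ does not decrease under the operations of Axioms 2(a) and 2(b);*
- *$S(\{c\})$ is zero or has the sign of $r_c$.*

*Then the system that recommends $\operatorname{sgn}S(C)$ when $S(C)\ne0$, and $\mathrm{RW}(C)$ otherwise, satisfies Axioms 1–3, 7, 8 and that form of Axiom 9.*

*Proof.* Only Axiom 2 needs an argument. Admitting a $+$ voter increases $\sum_c r_c$ by one, which gives (a).

For (b), couple the new walk with the old one until it first takes the new edge. This shows that no $p$ decreases and no $q$ increases. If $c$ is a nonvoter with $p_c<1$, then $p_c$ strictly increases, since the new edge may be taken at the first step.

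On singletons the system equals RW. For a nonvoter $c$, the sign of $r_c$ is that of $\sum_{(c,w)}r'_w$, where $r'$ is computed with the outgoing edges of $c$ deleted. The operation in (c) adds $1-1$ to this sum. For a voter it has no effect. ∎

Taking $S=0$ shows that RW is widely admissible.

**Definition 4.** For an integer $K\ge1$, put
$$\Phi_K^+(C)=\big\lfloor\,\mathbb E_C\lfloor Kp_c\rfloor\,\big\rfloor,\qquad \Phi_K^-(C)=\big\lfloor\,\mathbb E_C\lfloor Kq_c\rfloor\,\big\rfloor .$$
The **rounding system** $R^K$ recommends $\operatorname{sgn}(\Phi_K^+-\Phi_K^-)$ when these numbers differ, and follows RW otherwise.

**Theorem 1.** *Every $R^K$ is admissible and agrees with RW whenever $|\rho|\ge1/K$. For odd $K\ge3$, it recommends $-$ to informed groups with margins arbitrarily close to $1/K$. In particular, $R^3,R^5,\dots$ are pairwise distinct.*

*Proof.*

**Part 1: The axioms.** We apply Lemma 1 to $S=\Phi_K^+-\Phi_K^-$. The quantity $\Phi_K^+$ is nondecreasing in each $p_c$, and $\Phi_K^-$ in each $q_c$. A new $+$ voter contributes the largest possible term to the first average and the smallest possible term to the second. This leaves only Axiom 9 to check.

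Let $n=|C|$ and $I=\sum_{c\in C}\lfloor Kp_c\rfloor$. If $a$ of the $s$ edges of $u$ lead to $+$ voters, then $p_u=a/s$. The new group has $sn$ members, and its average of $\lfloor Kp\rfloor$ is
$$\frac{s(I-\lfloor Kp_u\rfloor)+Ka}{sn}=\frac{I+\delta}{n},\qquad \delta=Kp_u-\lfloor Kp_u\rfloor\in[0,1). \tag{1}$$
Since $I$ and $n$ are integers, $\lfloor(I+\delta)/n\rfloor=\lfloor I/n\rfloor$. So $\Phi_K^+$ is preserved, and likewise $\Phi_K^-$.

**Part 2: The margins.** If $\rho\ge1/K$, then
$$\mathbb E_C\lfloor Kp_c\rfloor>K\,\mathbb E_C\,p_c-1\ge K\,\mathbb E_C\,q_c\ge\mathbb E_C\lfloor Kq_c\rfloor,$$
so $R^K(C)=+$. Negative margins are symmetric.

Now let $K=2k+1\ge3$, and let $\theta\in(0,1)$ be rational. Take $n-1$ nonvoters with $p=(k+\theta)/K$ and one with $p=(k-1+\theta)/K$, each influenced only by its own outside voters. The averages of $\lfloor Kp\rfloor$ and $\lfloor Kq\rfloor$ are $k-1/n$ and $k+1/n$, so $R^K$ recommends $-$. The margin tends to $1/K$ as $\theta\to1$ and $n\to\infty$. ∎

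**Example 1.** Three undecided friends consider a restaurant. Two of them each trust three people who liked it and five who did not. The third trusts five who liked it and two who did not. Two of the three lean against it, and the margin is $-1/42$. Yet the values $\lfloor3p\rfloor$ are $1,1,2$ and the values $\lfloor3q\rfloor$ are $1,1,0$. So $\Phi_3^+=1>0=\Phi_3^-$, and $R^3$ recommends the restaurant.

On groups that are not informed, the axioms allow much more.

**Theorem 2.** *Some widely admissible system recommends $-$ to groups with margins arbitrarily close to $1$.*

*Proof.* Call a member *leaky* if its walk stops at a sink outside the group with positive probability. Let $S^+\in\{0,1\}$ indicate that some leaky member has $q=0$, and let $S^-$ indicate that some leaky member has $p=0$. We apply Lemma 1 to $S=S^+-S^-$.

Admitting a voter changes neither indicator. An edge from a member to a $+$ voter does not change which outside sinks or $-$ voters a walk can reach. It therefore preserves $S^+$ and cannot increase $S^-$.

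In Axiom 9, copies and clones inherit leakiness, since any newly created sink is a member. If the deleted member $u$ is leaky with $p_u=0$, then some $v_i$ can reach an outside sink and has $p_{v_i}=0$. This $v_i$ is not a voter, so it is a member, and its copies keep $S^-=1$. The same argument applies to $S^+$. The remaining conditions of Lemma 1 are immediate.

Now take $n$ positive voters and one nonvoter with two edges, to an outside $-$ voter and to an outside sink. Then $S=-1$, while the margin is $(n-\frac12)/(n+1)$. ∎

## 6 What the Axioms Force

The rounding systems account for every possible departure from the walk on informed groups of nonzero margin.

**Theorem 3.** *Let $C$ be an informed group with margin $\rho\ne0$. All admissible systems recommend $\mathrm{RW}(C)$ if and only if $R^K(C)=\mathrm{RW}(C)$ for every odd $K$ with $3\le K<1/|\rho|$.*

We first represent groups as points of a simplex. We then show that the boundary between recommendations lies, almost everywhere, either tangent to a level set of the margin or on one of the hyperplanes defining the rounding systems.

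### 6.1 From Networks to Profiles

For multisets of rationals in $[0,1]$, write $X+Y$ for the union, $jX$ for $j$ copies of $X$, and $\bar X$ for the image of $X$ under $t\mapsto1-t$.

**Lemma 2.** *On informed groups, an admissible system $R$ depends only on the multiset $X=\{p_c:c\in C\}$. Moreover:*

- *(a) $R(\bar X)=-R(X)$, and $R(X)\ge0$ implies $R(X+\{1\})=+$.*
- *(b) Raising an entry of $X$ does not lower $R(X)$.*
- *(c) If $t$ is the average of $t_1,\dots,t_s\in\{0,1\}$, then $R(X+\{t\})=R(sX+\{t_1,\dots,t_s\})$, where $X$ may be empty. If $R$ is widely admissible, the $t_i$ may also be entries of $X$.*
- *(d) If $X$ contains $0$ or $1$, then $R(jX)=R(X)$ for all $j\ge1$.*

*Proof.* Delete the edges leaving voters, and then all unreachable nodes. Since the group is informed, every remaining nonvoter has a path to a voter.

Suppose a nonvoter $u$ has edges to a nonvoter $v$, and $v$ has an edge to a voter. Scaling both nodes makes the number of edges $(u,v)$ equal to the out-degree of $v$. Axiom 7 then removes these edges and gives $u$ an edge to a voter. No edge to a voter is lost. Processing nonvoters by increasing distance from the voters, we give each of them an edge to a voter.

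Next take the nonvoters $v$ one at a time and remove all edges into $v$ by the same operation. A node without incoming edges never regains one. Finally delete the outside nonvoters. All edges now run from members to voters.

Redirect the edges of a member $u$ to fresh outside voters, one per edge, keeping the votes. Axiom 3 lets us add these voters beforehand. Applied to $u$ with clones, Axiom 9 gives the same result before and after the redirection, so the recommendation is unchanged.

We may thus assume that member voters are isolated and that each nonvoter has its own private voters. By scaling and redirecting again, only the proportion $p_u$ of positive ones matters. By Axiom 9 with $s=1$, a nonvoter with $p_u\in\{0,1\}$ is interchangeable with a voter. This proves the first assertion.

Part (a) restates Axioms 1 and 2(a). For (b), two values $t<t'<1$ can be represented with the same number of private $-$ voters, so Axiom 2(b) applies. Raising $t>0$ to $1$ follows by reversing votes, and $0$ can be raised to $1$ through $1/2$.

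For (c), realize $t$ by a member with $s$ edges to nodes of values $t_1,\dots,t_s$, and apply Axiom 9. Part (d) is (c) with $s=j$ and $t=t_1=\dots=t_j\in\{0,1\}$. ∎

A **profile** is a finitely supported probability distribution $\mu$ on $[0,1]$, with rational values and masses, such that $\mu(0)+\mu(1)>0$. By (d), we may define $R(\mu)$ as the recommendation of the multiset $N\mu$, for any $N$ that makes $N\mu$ integral.

Write $\delta_t$ for the unit mass at $t$. If $N\mu$ is integral and $t\in(0,1)$ has positive mass, then (c) gives
$$R(\mu)=R\Big(\mu+\frac{m-\delta_t}{N}\Big)\qquad\text{for }m=t\delta_1+(1-t)\delta_0. \tag{2}$$
For a widely admissible system, $m$ may be any rational distribution of mean $t$ on $\{0,1\}\cup\operatorname{supp}(N\mu-\delta_t)$.

### 6.2 Boundaries that Cannot be Crossed

We use two classical results.

- **Kronecker's theorem** [3, Chapter III]. Let $z,u\in\mathbb R^d$. Suppose $c\cdot u\in\mathbb Z$ for every $c\in\mathbb Z^d$ with $c\cdot z\in\mathbb Z$. Then the distance from $Nz+u$ to $\mathbb Z^d$ tends to zero along some sequence of integers $N\to\infty$.
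- **Rademacher's theorem and its level-set corollary** [5, Section 3.1]. A Lipschitz function on a Euclidean space is differentiable almost everywhere. Its derivative vanishes almost everywhere on each level set.

**Lemma 3.** *Let $U,\mathcal G\subseteq\mathbb Q^d$ and $z,\ell\in\mathbb R^d$, with $\ell\ne0$. Assume the following.*

1. *For each $g\in\mathcal G$, all large $N$ and all $x\in N^{-1}\mathbb Z^d$ near $z$, we have $x\in U$ if and only if $x+g/N\in U$.*
2. *If rational points $x_N$ satisfy $N(x_N-z)\to u$ along a sequence $N\to\infty$, then eventually $x_N\in U$ when $\ell\cdot u>0$, and eventually $x_N\notin U$ when $\ell\cdot u<0$.*
3. *Every $c\in\mathbb Z^d$ with $c\cdot z\in\mathbb Z$ is a real multiple of $\ell$.*

*Then either $\ell\cdot g=0$ for all $g\in\mathcal G$, or some positive multiple $c\in\mathbb Z^d$ of $\ell$ satisfies $c\cdot z\in\mathbb Z$ and*
$$\{c\cdot g:g\in\mathcal G\}\subseteq[0,1)\quad\text{or}\quad\{c\cdot g:g\in\mathcal G\}\subseteq(-1,0].$$

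*Proof.* Let $\Lambda=\{c\in\mathbb Z^d:c\cdot z\in\mathbb Z\}$. For any $u$ with $c\cdot u\in\mathbb Z$ for all $c\in\Lambda$, Kronecker's theorem gives points $x_N\in N^{-1}\mathbb Z^d$ with $N(x_N-z)\to u$.

If $\Lambda=\{0\}$, take $u=-g/2$. Unless $\ell\cdot g=0$, assumption 2 puts exactly one of $x_N$ and $x_N+g/N$ in $U$, contradicting assumption 1.

Otherwise, by assumption 3, $\Lambda$ is generated by one positive multiple $c$ of $\ell$. Suppose $c\cdot g>0>c\cdot g'$ for some $g,g'\in\mathcal G$. With $u=0$ we get $x_N+g/N\in U$ and $x_N+g'/N\notin U$, contradicting assumption 1. So the numbers $c\cdot g$ are all nonnegative or all nonpositive.

Suppose $c\cdot g\ge1$. Choose $u$ with $c\cdot u=-1$, and a positive integer $M$ with $Mg\in\mathbb Z^d$. Eventually $x_N\notin U$. Applying assumption 1 with $N$ and then with $MN$ gives
$$x_N+\frac gN+\frac g{MN}\notin U.$$
This contradicts assumption 2, because $c\cdot(u+g+g/M)>0$. The case $c\cdot g\le-1$ is symmetric. ∎

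### 6.3 Proof of Theorem 3

Necessity follows from Theorem 1. For sufficiency, assume $\rho>0$ by symmetry. Suppose that the listed rounding systems recommend $+$, but that some admissible $R$ does not.

**Step 1: Prepare the profile.** We claim that
$$\Phi_K^+(C)\ge\Phi_K^-(C)\quad\text{for every }K\ge1. \tag{3}$$
For odd $K\ge3$, this follows from the hypothesis and Theorem 1. For the other $K$, use $\mathbb E_C\,p_c>\frac12>\mathbb E_C\,q_c$. It gives $\Phi_1^-=0$, and $\Phi_K^+\ge K/2-1\ge\Phi_K^-$ for even $K$.

Let $X$ be the multiset of $C$. Apply Lemma 2(c) once to each distinct value of $X$ in $(0,1)$, in turn. The result defines a profile $w$ with $w(1)>0$. It has the same recommendation and mean as $C$, and by (1) the same values $\Phi_K^\pm$.

Choose rational levels $0=y_0<y_1<\dots<y_d=1$ that include $1/2$ and the values of $X$, and are symmetric under $t\mapsto1-t$. Represent a distribution $\mu$ on these levels by its tails $x_j=\mu([y_j,1])$. The distributions form the simplex
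$$W=\{x\in\mathbb R^d:1\ge x_1\ge\dots\ge x_d\ge0\}.$$
Reversing votes sends $x$ to $\bar x$, where $\bar x_j=1-x_{d+1-j}$. If $h(0)=0$, the mean of $h$ is the linear form
$$\sum_{j=1}^d\big(h(y_j)-h(y_{j-1})\big)x_j. \tag{4}$$
Let $A$, $f_K$ and $f_K^*$ be the means of $t$, $\lfloor Kt\rfloor$ and $\lceil Kt\rceil$. Then $f_K^*(x)=K-f_K(\bar x)$.

Call a pair $(x,x')\in W^2$ *unobstructed* if $A(x)>A(x')$ and there are no integers $K\ge1$ and $b$ with
$$f_K(x)\le b\le f_K(x')\quad\text{or}\quad f_K^*(x)\le b\le f_K^*(x').$$

We show that $(w,\bar w)$ is unobstructed. By the identity for $f_K^*$, it suffices to consider $f_K$. If $Kt$ is an integer for all $t\in X$, then $f_K(w)=KA(w)>KA(\bar w)=f_K(\bar w)$.

Otherwise some replacement above had $\delta>0$ in (1). The last such replacement made $f_K$ a non-integer, and later ones left it unchanged. An integer $b$ with $f_K(w)\le b\le f_K(\bar w)$ would then give $\Phi_K^+<b\le\Phi_K^-$, contradicting (3).

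All pairs in $W^2$ near $(w,\bar w)$ are also unobstructed. Indeed, if $K(A(x)-A(x'))\ge1$, then $f_K(x)>f_K(x')$ and $f_K^*(x)>f_K^*(x')$. So only finitely many $K$ matter near this pair, and each imposes an open condition.

**Step 2: Describe the boundary.** Let $U$ be the set of profiles in $W$ with $R\ge0$. It contains $\bar w$. Define, on $\mathbb R^d$,
$$F(x)=\sup_{u\in U}\ \min_j\,(x_j-u_j).$$
This function is Lipschitz and nondecreasing in each coordinate. It satisfies $F(x+\tau\mathbf 1)=F(x)+\tau$, where $\mathbf 1=(1,\dots,1)$. For every profile $x\in W$,
$$F(x)<0\ \Rightarrow\ R(x)=-,\qquad F(x)>0\ \Rightarrow\ R(x)=+. \tag{5}$$

The first implication is immediate. For the second, some $u\in U$ lies strictly below $x$ in every coordinate. Hence $u'=(1-\lambda)u+\lambda\mathbf 1\le x$ for a small rational $\lambda>0$. The profile $u'$ arises by adding $+$ voters to a multiple of $u$, so $R(u')=+$. Written as sorted multisets of equal size, $x$ dominates $u'$ entry by entry. Lemma 2(b) now gives $R(x)=+$.

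In particular, $F(w)\le0\le F(\bar w)$.

Let $\Pi=\mathbf 1^\perp$. The Lipschitz map $\pi(y)=y-F(y)\mathbf 1$ sends $\Pi$ onto the zero set of $F$. Apply Rademacher's theorem to $F|_\Pi$, and its corollary to the integer level sets of the functions $c\cdot\pi$, for $c\in\mathbb Z^d$. There are countably many of these sets. We obtain a null set $B\subseteq\Pi$ such that, for $y\notin B$ and $z=\pi(y)$:

- $F$ is differentiable at $z$, with a gradient $\ell$ satisfying $\ell\cdot\mathbf 1=1$;
- if $c\in\mathbb Z^d$ and $c\cdot z\in\mathbb Z$, then $c=(c\cdot\mathbf 1)\ell$.

For the second point, the vanishing derivative of $c\cdot\pi$ says that $c-(c\cdot\mathbf 1)\ell$ is orthogonal to $\Pi$. It is also orthogonal to $\mathbf 1$, so it is zero.

**Step 3: Cross the boundary at a typical point.** Since $w_d>0$, some interior point of $W$ has all its coordinates below $w_d$. Move $w$ slightly towards it, obtaining an interior point $x^0$ strictly below $w$ in every coordinate. Then $F(x^0)<0<F(\overline{x^0})$, and $(x^0,\overline{x^0})$ is unobstructed. Put $v=\overline{x^0}-x^0$.

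Consider the translations $e$ for which the segment $x^0+e+[0,1]v$ meets $\pi(B)$. They form the image of the null set $B\times[0,1]$ under the Lipschitz map $(y,\tau)\mapsto\pi(y)-x^0-\tau v$, so they are null in $\mathbb R^d$.

A small translation therefore gives an unobstructed pair of interior points $x$ and $x'=x+v$, with $F(x)<0<F(x')$, whose segment avoids $\pi(B)$. Let $z$ be the first zero of $F$ on this segment, and let $\ell$ be the gradient there. Since $F$ is negative before $z$,
$$\ell\cdot v\ge0. \tag{6}$$

**Step 4: Reach a contradiction.** In tail coordinates, the move (2) at level $y_i$ adds $g_i/N$, where
$$g_i=y_i\mathbf 1-(e_1+\dots+e_i),\qquad 1\le i<d.$$
Apply Lemma 3 with $\mathcal G=\{g_1,\dots,g_{d-1}\}$. Assumption 1 holds by (2), as $z$ is interior. Assumption 2 follows from (5), because $NF(x_N)\to\ell\cdot u$. Assumption 3 was established in Step 2.

If $\ell\cdot g_i=0$ for all $i$, then $\ell_1+\dots+\ell_i=y_i$ for $1\le i\le d$. By (4), $\ell\cdot v=A(x')-A(x)<0$, contradicting (6).

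Otherwise, take the vector $c$ supplied by Lemma 3. Put $K=c\cdot\mathbf 1\ge1$ and $h(y_i)=c_1+\dots+c_i$. Then $c\cdot g_i=Ky_i-h(y_i)$. Since $h$ is integer valued, the lemma says that $h(t)=\lfloor Kt\rfloor$ on all levels, or $h(t)=\lceil Kt\rceil$ on all levels.

By (4), the linear form given by $c$ is $f_K$ or $f_K^*$. But $b=c\cdot z$ is an integer, and (6) gives $c\cdot x\le b\le c\cdot x'$. This contradicts the fact that $(x,x')$ is unobstructed. ∎

### 6.4 The Sharp Margin

**Corollary 1.** *Let $\rho\in(0,1]$ and $\nu\in[0,1]$ be rational. All admissible systems agree with RW on all informed groups with margin $\pm\rho$ and a fraction $\nu$ of nonvoters if and only if*
$$3\rho\ge2\nu-1.$$
*In particular, on informed groups a margin of $1/3$ always suffices, and no smaller constant does. If at least half the members are voters, every nonzero margin suffices, and no smaller fraction has this property.*

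*Proof.* By symmetry, take the margin to be positive. Suppose the inequality holds, and let $K\ge3$ be odd. Rounding affects only nonvoters, so
$$\mathbb E_C\lfloor Kp_c\rfloor\ge\frac{K(1+\rho)}2-\nu\ge\frac{K-1}2,\qquad \mathbb E_C\lfloor Kq_c\rfloor<\frac K2.$$
Thus $\Phi_K^+\ge(K-1)/2\ge\Phi_K^-$, and Theorem 3 applies.

Suppose the inequality fails, and put $A=(1+\rho)/2$. Then $3A-1<\nu$, so there is a rational $\theta\in(0,1)$ with $f:=3A-\nu\theta\in(0,1)$. Give a fraction $f$ of the nonvoters the value $p=(1+\theta)/3$, and the others $p=\theta/3$. Let a fraction $f/3$ of the voters be positive.

Then $\mathbb E_C\lfloor3p_c\rfloor=f<1$ and $\mathbb E_C\,3p_c=f+\nu\theta=3A$, so the margin is $\rho$. Also $\mathbb E_C\lfloor3q_c\rfloor=3-\nu-f>1$. Hence $R^3$ recommends $-$. ∎

## 7 The Wide Form

Even the wide form cannot reduce every informed group to a group of voters.

**Example 2.** For an informed group, let $H$ be the additive subgroup of $\mathbb Q$ generated by $1$, the values $p_c$, and their mean $A$. The operations of Axioms 1, 3, 7 and 8 preserve $H$. So does either form of Axiom 9: it preserves $A$, creates no new value other than $0$ or $1$, and removes only $p_u=|C|A-\sum_{c\ne u}p_c$.

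A pair with values $1/4$ and $3/4$ has $H=\frac14\mathbb Z$, while a group of voters with the same mean has $H=\frac12\mathbb Z$. No sequence of these operations, in either direction, connects them.

Uniqueness on informed groups can be proved by moving to a symmetric profile instead.

**Theorem 4.** *Every widely admissible system agrees with RW on all informed groups, including those of margin zero.*

*Proof.* Assume by symmetry that the mean $A$ is at least $1/2$. If all values are $0$ or $1$, majority decides. Otherwise, one application of Lemma 2(c) gives a profile $\mu$ whose support $T$ contains $0$ and $1$. We may assume that $T$ still contains some $t_0\in(0,1)$. Write the group generated by $T$ and $A$ as $H=\frac1L\mathbb Z$, where $L\ge2$.

**Step 1: Fill the support.** Choose $N$ so that all multiplicities in $N\mu$ are integers at least two. Apply (2) at $t_0$, with $m$ ranging over the rational distributions of support $T$ and mean $t_0$. It shows that $R=R(\mu)$ at all rational points of a nonempty relatively open set $O$ of distributions with support $T$ and mean $A$.

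Let $y\in H\cap(0,1)$ lie outside $T$. The numbers $t-A$, for $t\in T$, generate $H$. So there are integers $n_t$ with $\sum_t n_t(t-A)=A-y$. Fix a rational $\mu'\in O$. For large $M$ with $M\mu'$ integral,
$$Y=M\mu'+\sum_{t\in T}n_t\delta_t+\delta_y$$
is a multiset with support $T\cup\{y\}$ and mean $A$.

Replacing its entry $y$ by voters gives a profile on $T$ of mean $A$ that tends to $\mu'$ as $M\to\infty$. That profile eventually lies in $O$, so $R(Y)=R(\mu)$. Repeating this, we may assume that $T=\{0,1/L,\dots,1\}$.

Let $\Omega$ be the set of distributions with this full support and mean $A=a/L$. Write $\mu_i$ for the mass at $i/L$, and use the coordinates
$$x_j=\sum_i\mu_i\max(i-j,0),\qquad 1\le j\le d:=L-1.$$
With $x_{-1}=a+1$, $x_0=a$ and $x_L=x_{L+1}=0$, we have $\mu_j=x_{j-1}-2x_j+x_{j+1}$. Thus $\Omega$ is a bounded open convex subset of $\mathbb R^d$, and $N\mu$ is integral exactly when $Nx$ is. Neither $x_1=a-1+\mu_0$ nor $x_{L-1}=\mu_L$ is an integer anywhere on $\Omega$.

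For $1\le i<L$, let $P_i$ consist of the displacements, in these coordinates, given by $m-\delta_{i/L}$, where $m$ is a distribution on $T$ with mean $i/L$. This is a polytope with nonempty interior. Let $\mathcal G$ be the set of rational points of all the $P_i$. Near any point of $\Omega$, and for large $N$, equation (2) gives
$$R(x)=R(x+g/N)\qquad\text{for all }x\in N^{-1}\mathbb Z^d,\ g\in\mathcal G. \tag{7}$$

**Step 2: Reduce to finitely many hyperplanes.** Choose a smooth function $\varphi\ge0$ on $\mathbb R^d/\mathbb Z^d$, with integral one, supported in the image of the interior of $P_1$. Choose a finite set $\Sigma\subseteq\mathbb Z^d\setminus\{0\}$ such that the Fourier coefficients satisfy $\sum_{c\notin\Sigma\cup\{0\}}|\hat\varphi(c)|<1$.

If $z\in\Omega$ and $c\cdot z\notin\mathbb Z$ for all $c\in\Sigma$, then
$$\lim_{M\to\infty}\frac1M\sum_{N=1}^M\varphi(Nz)=\sum_{c:\ c\cdot z\in\mathbb Z}\hat\varphi(c)\ne0.$$
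So for arbitrarily large $N$, the point $z$ is interior to $x+P_1/N$ for some $x\in N^{-1}\mathbb Z^d$. By (7), $R$ is constant on the rational points near $z$.

Only finitely many hyperplanes $c\cdot x=b$, with $c\in\Sigma$ and $b\in\mathbb Z$, meet $\Omega$. They cut it into convex cells, and $R$ is constant on the rational points of each cell.

**Step 3: Cross the hyperplanes.** Suppose two adjacent cells receive different recommendations. Choose $z\in\Omega$ on their common facet and on no other rational hyperplane. Let $U$ be the set of rational points with the recommendation of the first cell, and let $\ell$ be the normal pointing into that cell. The assumptions of Lemma 3 hold.

Splitting $i/L$ evenly between its two neighbours shows that $e_i/2\in\mathcal G$ for every $i$. This excludes the first alternative of the lemma. After a possible change of sign, we obtain a nonzero integer vector $c$ with $c\cdot z\in\mathbb Z$ and $c\cdot g\in[0,1)$ for all $g\in\mathcal G$. In particular, every $c_j$ is $0$ or $1$.

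Choose $i$ with $c_i=1$. Splitting $i/L$ between $0$ and $1$ gives the move $g$ with $g_j=\min(i,j)(L-\max(i,j))/L$. Hence
$$1>c\cdot g\ge\frac{i(L-i)+\sum_{j\ne i}c_j}{L}.$$
Since $i(L-i)=L-1+(i-1)(L-1-i)$, this forces $c=e_1$ or $c=e_{L-1}$. But neither $z_1$ nor $z_{L-1}$ is an integer, a contradiction.

So $R$ is constant on the rational points of $\Omega$. The uniform distribution $\sigma$ on $T$ is symmetric, so $R(\sigma)=0$. The profile $(2-2A)\sigma+(2A-1)\delta_1$ lies in $\Omega$. It receives $0$ if $A=1/2$, and $+$ if $A>1/2$ by Lemma 2(a). ∎

## 8 Discussion and Conclusions

Replacing an undecided member by the voters it trusts preserves more than the margin. It also preserves a sequence of rounded averages, and an admissible system may give these priority. On informed groups of nonzero margin, they are the only obstacles to forcing the random walk. The wide form removes them. Thus the characterization in Theorem 4 cannot be weakened to the voter form, where the exact cost is a margin of $1/3$. Nor does it extend to all groups.

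Corollary 1 suggests another repair. One may require that admitting two isolated voters with opposite votes never changes a recommendation, a property that RW has. Adding enough such pairs makes half the members voters. With this requirement, the voter form forces the walk on every informed group of nonzero margin.

Two questions remain open. We have not determined which informed groups of margin zero must receive $0$ under the voter form. We also do not know whether Theorems 3 and 4 survive when outside voters may not be admitted as clones.

## References

[1] R. Andersen, C. Borgs, J. Chayes, U. Feige, A. Flaxman, A. Kalai, V. Mirrokni & M. Tennenholtz (2008): *Trust-based recommendation systems: an axiomatic approach*. WWW, pp. 199–208.

[2] A. Altman & M. Tennenholtz (2005): *Ranking systems: the PageRank axioms*. EC, pp. 1–8.

[3] J. W. S. Cassels (1957): *An Introduction to Diophantine Approximation*. Cambridge University Press.

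[4] V. Chvátal (1973): *Edmonds polytopes and a hierarchy of combinatorial problems*. Discrete Mathematics 4, pp. 305–337.

[5] L. C. Evans & R. F. Gariepy (1992): *Measure Theory and Fine Properties of Functions*. CRC Press.

[6] D. Grossi, A. Nitsche, G. Papasotiropoulos, O. Skibski, P. Skowron & T. Wąs (2026): *Power in liquid democracy: a network centrality approach*. arXiv:2608.13188.

[7] O. Lev & M. Tennenholtz (2017): *Group recommendations: axioms, impossibilities, and random walks*. TARK, EPTCS 251, pp. 382–397. arXiv:1707.08755.

[8] K. O. May (1952): *A set of independent necessary and sufficient conditions for simple majority decision*. Econometrica 20, pp. 680–684.

[9] M. Utke & U. Schmidt-Kraepelin (2023): *Anonymous and copy-robust delegations for liquid democracy*. arXiv:2307.01174.

[10] T. Wąs & O. Skibski (2020): *Axiomatic characterization of PageRank*. arXiv:2010.08487.

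[11] H. P. Young (1975): *Social choice scoring functions*. SIAM Journal on Applied Mathematics 28, pp. 824–838.
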